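\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\argmax}{arg\,max}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Q{\mathbb{Q}}
\def\fc{\mathfrak{c}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\one{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pp}[thm]{Proposition}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}

\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords---}} #1}}

\title{Quasisupermodular games without Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quasisupermodular games with complete strategy lattices in which best responses exist. If such a game has no pure Nash equilibrium, then upward and downward upper semicontinuity each fail at infinitely many opponent profiles, and one of them fails at continuum many, counted over all players. An explicit two-player game attains both bounds, although at every profile its payoffs are semicontinuous in at least one direction. Under increasing differences, no game with the last property lacks an equilibrium. For two players, the second choosing from a compact sublattice of $\R^n$, we determine exactly where the first player's semicontinuity may be given up.
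\end{abstract}
\keywords{Quasisupermodular games, Nash equilibrium, order semicontinuity, Cantor set}

\section{Introduction}

Milgrom and Shannon \cite{MS} replaced the two cardinal conditions that define a supermodular game by ordinal ones, quasisupermodularity and single crossing. The standard existence theorems survive this replacement. They all combine the monotonicity of best responses with some semicontinuity of each payoff in the player's own strategy.

For supermodular games, Milgrom and Roberts \cite{MR} use order upper semicontinuity, and Zhou \cite{Zhou} proves under topological hypotheses that the equilibria form a complete lattice. Order upper semicontinuity has an \emph{upward} half, about suprema of chains, and a \emph{downward} half, about infima. Prokopovych and Yannelis \cite{PY} work with a single half when the strategy sets are chains. Yu treats quasisupermodular games on complete lattices with any set of players. Both halves together make the equilibria a nonempty complete lattice \cite[Theorem 6.8]{Yu}. One half, together with transfer weak upper continuity for a compact topology, gives a largest or a least equilibrium \cite[Theorem 6.11]{Yu}. In the latter theorem the same half is required at every profile of the opponents. The later fixed point theorems of \cite{YuZhou,YuFix} weaken the completeness required of best response sets, but they still impose one condition on all of these sets.

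Two earlier results bear on whether semicontinuity is needed at all. Kukushkin \cite{Kuk09,Kuk13} shows that an ascending correspondence with nonempty values in a finite product of chains has an increasing selection. So in finite dimension it suffices that best responses exist. On the other side, Duffus, Laflamme, Pouzet and Woodrow \cite[Main Theorem 1, Proposition 4.16]{DLPW} show that every complete lattice containing an order copy of $2^{\N}$ carries an ascending correspondence with nonempty values and no fixed point. Their result concerns correspondences and involves no payoff functions.

Our purpose is to find how far the semicontinuity in Yu's theorems can be relaxed without losing existence. Throughout, the strategy lattices are complete and best responses exist. We obtain three results.

First, we construct a two-player game on $\{0,1\}^{\N}\times[0,1]$, with bounded Borel payoffs, that has no Nash equilibrium (Theorem \ref{thm:example}). It satisfies all the hypotheses of \cite[Theorem 6.11]{Yu}, except that at countably many profiles the first payoff is downward instead of upward upper semicontinuous. The example is as small as possible. In any game without equilibrium, each half of semicontinuity fails at infinitely many profiles, and one half fails at continuum many, counted over all players (Theorem \ref{thm:lower} and Corollary \ref{cor:card}).

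Second, the example is an ordinal phenomenon. If the payoffs are real-valued with increasing differences, then the direction of semicontinuity may depend on the profile in any way. An equilibrium can then be missing only if both halves fail \emph{together} at continuum many profiles (Theorem \ref{thm:id}). This bound is attained as well. Thus there is an existence theorem for supermodular games that does not extend to quasisupermodular games.

Third, consider two-player games in which the second player chooses from a compact sublattice $K$ of $\R^n$. Let $U,D\subset K$ be the sets on which the first player is excused from upward and from downward semicontinuity. Equilibria are guaranteed exactly when $U\cup D$ contains no increasing Cantor set whose right endpoints lie in $U$ and whose left endpoints lie in $D$ (Theorem \ref{thm:exact}). The sets $U$ and $D$ are arbitrary, and the theorem covers best responses that have no increasing selection (Example \ref{eg:noselection}).

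Section \ref{sec:ctu} fixes the terminology, and Section \ref{sec:sel} concerns increasing selections. Section \ref{sec:fix} extracts Cantor sets from correspondences without fixed points. Section \ref{sec:payoff} goes the other way and builds a payoff function from a Cantor set. The theorems on games are proved in Section \ref{sec:game}.

\section{Semicontinuity}\label{sec:ctu}

Section \ref{sec:ctu} recalls the basic notions and records two properties of one-sided semicontinuity. We assume the axiom of choice and write $\fc=2^{\aleph_0}$. Lattices are nonempty, ``increasing'' is meant in the weak sense, and $x<y$ means $x\le y$ and $x\ne y$.

A subset of a complete lattice is \emph{sup-closed} (resp.\ \emph{inf-closed}) if it contains the supremum (resp.\ infimum) of each of its nonempty subsets. It is \emph{subcomplete} if it has both properties. A correspondence $F:P\to 2^L$ from a poset to a lattice is \emph{ascending} if
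\[t\le t',\ y\in F(t),\ y'\in F(t')\quad\Longrightarrow\quad y\wedge y'\in F(t),\ y\vee y'\in F(t').\]

\begin{df}[\cite{MS}]
Let $L$ be a lattice, $P$ a poset and $C$ a chain. A function $f:L\to C$ is \emph{quasisupermodular} if $f(y)\ge f(y\wedge y')$ implies $f(y\vee y')\ge f(y')$, and likewise for strict inequalities. A function $f:L\times P\to C$ has the \emph{single crossing property} if, for $y\le y'$ and $t\le t'$, the inequality $f(y',t)\ge f(y,t)$ implies $f(y',t')\ge f(y,t')$, and likewise for strict inequalities. When $C=\R$, it has \emph{increasing differences} if $f(\cdot,t')-f(\cdot,t)$ is increasing whenever $t\le t'$.
\end{df}

\begin{ft}[{\cite[Theorem 4]{MS}, \cite[Theorem 2.8.6]{Topkis}}]\label{ft:MS}
If $f:L\times P\to C$ has the single crossing property and every $f(\cdot,t)$ is quasisupermodular, then $t\mapsto\argmax f(\cdot,t)$ is ascending.
\end{ft}

\begin{df}\label{df:usc}
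A function $f:L\to C$ from a complete lattice to a chain is \emph{upward} (resp.\ \emph{downward}) \emph{upper semicontinuous} if every set $\{y:f(y)\ge c\}$ contains the supremum (resp.\ infimum) of each nonempty chain in it.
\end{df}

For real-valued functions this agrees with the definition by limits superior in \cite{MR,PY,Yu}; see the proof of \cite[Proposition 3.5]{Yu}. Lemma \ref{lm:closed} is a one-sided form of a lemma of Veinott \cite[Lemma 2.3]{Yu}.

\begin{lm}\label{lm:closed}
If $f:L\to C$ is quasisupermodular and upward (resp.\ downward) upper semicontinuous, then $M=\argmax f$ is sup-closed (resp.\ inf-closed).
\end{lm}
\begin{proof}
We treat the upward case. The set $M$ is a sublattice by Fact \ref{ft:MS}, and it contains the suprema of its nonempty chains. Enumerate a nonempty subset of $M$ as $(y_\alpha)_{\alpha<\kappa}$ and put $m_\alpha=\sup_{\xi\le\alpha}y_\xi$. For $\alpha>0$ one has $m_\alpha=y_\alpha\vee\sup_{\xi<\alpha}m_\xi$, so $m_\alpha\in M$ by induction. Hence $\sup_\alpha y_\alpha=\sup_\alpha m_\alpha\in M$.
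\end{proof}

\begin{lm}\label{lm:propagate}
Let $L$ be complete, let $f:L\times P\to\R$ have increasing differences, and let $t\le t'$. If $f(\cdot,t)$ is upward upper semicontinuous, then so is $f(\cdot,t')$. If $f(\cdot,t')$ is downward upper semicontinuous, then so is $f(\cdot,t)$.
\end{lm}
\begin{proof}
The function $e=f(\cdot,t')-f(\cdot,t)$ is increasing. Suppose that $f(\cdot,t')\ge c$ on a nonempty chain with supremum $m$. Then $f(\cdot,t)\ge c-e(m)$ on this chain. So $f(m,t)\ge c-e(m)$, that is, $f(m,t')\ge c$. The second assertion is dual.
\end{proof}

\section{Increasing selections}\label{sec:sel}

Section \ref{sec:sel} gives two situations in which an ascending correspondence can be replaced by an increasing map. The first is due to Kukushkin. We include a short proof of the case that we use.

\begin{ft}[\cite{Kuk09,Kuk13}]\label{ft:Kuk}
An ascending correspondence $F:P\to2^{\R^n}$ with nonempty values has an increasing selection.
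\end{ft}
\begin{proof}
Fix a well-ordering of $\R$, and let $s_1(t)$ be the first element of $\{y_1:y\in F(t)\}$. Suppose that $t\le t'$ and $s_1(t)>s_1(t')$. Since $F$ is ascending, both numbers occur as first coordinates in both $F(t)$ and $F(t')$. Then each precedes the other in the well-ordering, which is absurd. So $s_1$ is increasing, and $t\mapsto\{y\in F(t):y_1=s_1(t)\}$ is ascending with nonempty values. Repeat this for the other coordinates.
\end{proof}

\begin{lm}\label{lm:finite}
Let $L$ be a complete lattice, and let $F:P\to2^L$ be ascending with nonempty values. If $F(t)$ has a largest (resp.\ least) element for all but finitely many $t$, then $F$ has an increasing selection.
\end{lm}
\begin{proof}
Let $T$ be the finite set of those $t$ for which $F(t)$ has no largest element. Choose $e(u)\in F(u)$ for $u\in T$, and put $c(t)=\inf\{e(u):u\in T,\ u\ge t\}$, with $\inf\emptyset=\max L$. The map $c$ is increasing, so $F'(t)=\{y\in F(t):y\le c(t)\}$ is ascending. As $T$ is finite, $y\wedge c(t)\in F(t)$ for every $y\in F(t)$. Therefore $F'(t)$ has a largest element, namely $e(t)\wedge c(t)=c(t)$ if $t\in T$, and $c(t)\wedge\max F(t)$ otherwise. The map $\max F'$ is an increasing selection. The other case is dual.
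\end{proof}

\section{Correspondences without fixed points}\label{sec:fix}

By Zhou's theorem \cite[Theorem 1]{Zhou}, an ascending self-correspondence of a complete lattice with nonempty values and no fixed point has at least one value that is not subcomplete. Section \ref{sec:fix} gives two much larger supplies of such values. Both proofs use repeated splitting, as in the classical perfect set theorems. The set $A$ in the first proof is the usual one from the arguments of Tarski \cite{Tarski} and Zhou.

\begin{pp}\label{pp:continuum}
Let $(S_i)_{i\in N}$ be complete lattices. Put $S=\prod_iS_i$ and $S_{-i}=\prod_{j\ne i}S_j$. Let each $F_i:S_{-i}\to2^{S_i}$ be ascending with nonempty values, and suppose that $F(x)=\prod_iF_i(x_{-i})$ has no fixed point. Then there are at least $\fc$ pairs $(i,t)$, with $t\in S_{-i}$, for which $F_i(t)$ is not subcomplete.
\end{pp}
\begin{proof}
The correspondence $F$ is ascending. Let $A$ be the set of $p\in S$ such that $F(p)$ contains an element $q\ge p$. Then $\min S\in A$. For such $p$ and $q$, every $x\ge p$ and every $y\in F(x)$, one has $y\vee q\in F(x)$. This gives the following properties.
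\begin{itemize}
\item[(A1)] If $p\in A$ and $x\ge p$, then $F(x)$ contains an element $\ge p$.
\item[(A2)] The set $A$ is closed under $\vee$. If $p\le q$ and $q\in F(p)$, then $q\in A$.
\item[(A3)] If $x$ is the supremum of a nonempty subset of $A$ and $F(x)$ is sup-closed, then $x\in A$.
\end{itemize}
Call a nonempty interval $I=[a,z]$ of $S$ \emph{admissible} if $a\in A$ and $F(p)$ meets $[p,z]$ for every $p\in A\cap I$. The whole of $S$ is admissible. If $[a,z]$ is admissible, then so is $[p,z]$ for each $p\in A\cap[a,z]$. Write $m(I)=\sup(A\cap I)$.

\emph{Step 1. Let $I=[a,z]$ be admissible and let $m=m(I)$. Then $m\notin A$. Moreover $[a,m]$ is admissible, and so is $[a,m\wedge y]$ for every $y\in F(m)$ with $y\ge a$.}

Let $p\in A\cap I$ and $q\in F(p)\cap[p,z]$. By (A2), $q\in A\cap I$, so $q\le m$. Hence $[a,m]$ is admissible. If $m$ were in $A$, then taking $p=m$ would give $m=q\in F(m)$, a fixed point. Finally, if $p\le m\wedge y$, then $q\wedge y$ lies in $F(p)\cap[p,m\wedge y]$.

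\emph{Step 2. Let $I=[a,z]$ be admissible and let $i\in N$. Then there are an admissible $[a,z']\subset I$, a point $p\in A\cap I$ and an index $j\ne i$ with $p_j\not\le z'_j$.}

Put $m=m(I)$. By (A1), there is $y\in F(m)$ with $y\ge a$. Put $m'=m([a,m\wedge y])$, so that $m'\le m\wedge y$. Suppose first that $m'_j\ne m_j$ for some $j\ne i$. Then $p_j\not\le m'_j$ for some $p\in A\cap I$, and we take $z'=m'$.

Otherwise $m'_{-i}=m_{-i}$, so $y_i\in F_i(m'_{-i})$. As $F(m')$ is a product, (A1) gives $y'\in F(m')$ with $y'\ge a$ and $y'_i=y_i\ge m'_i$. By Step 1, $m'\notin A$, so $m'_j\not\le y'_j$ for some $j$, and necessarily $j\ne i$. Then $p_j\not\le y'_j$ for some $p\in A\cap[a,m\wedge y]$, and we take $z'=m'\wedge y'$. In both cases $[a,z']$ is admissible by Step 1.

\emph{Step 3. Every admissible interval $[a,z]$ contains two admissible intervals whose projections are disjoint in at least two coordinates.}

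Step 2, with any $i$, gives $z'$, $p$ and $j$. Apply it again to $[a,z']$ and the index $j$. We get an admissible $[a,z'']\subset[a,z']$, a point $p'\in A\cap[a,z']$ and $k\ne j$ with $p'_k\not\le z''_k$. The admissible intervals $[a,z'']$ and $[p\vee p',z]$ have disjoint projections to $S_j$ and to $S_k$.

\emph{Step 4. The intersection $I$ of a decreasing sequence of admissible intervals $[a_n,z_n]$ contains a point $x$ for which $F(x)$ is not subcomplete.}

One has $I=[a,z]$ with $a=\sup_na_n\le\inf_nz_n=z$. Suppose that $F(x)$ is subcomplete for all $x\in I$. Then $a\in A$ by (A3). For $p\in A\cap I$, choose $q_n\in F(p)\cap[p,z_n]$. Then $\inf_nq_n\in F(p)\cap[p,z]$. So $I$ is admissible. By (A3), $m(I)\in A$, contrary to Step 1.

Starting from $S$, Step 3 produces a binary tree of admissible intervals. For each branch $\beta$, Step 4 gives a point $x^\beta$ lying in all the intervals of that branch, and an index $i(\beta)$ for which $F_{i(\beta)}(x^\beta_{-i(\beta)})$ is not subcomplete. The points of two distinct branches differ in at least two coordinates. Hence the $\fc$ pairs $(i(\beta),x^\beta_{-i(\beta)})$ are distinct.
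\end{proof}

In finite dimension the exceptional values can be located precisely. Let $K$ be a compact sublattice of $\R^n$. It is a complete lattice, with suprema and infima computed coordinatewise \cite[Theorem 2.3.1]{Topkis}. Put $\sigma(t)=t_1+\dots+t_n$, a strictly increasing function on $K$. Let $V$ be the set of finite binary words, including the empty word. Let $\Omega$ be the set of infinite binary words, with the lexicographic order and the product topology.

\begin{df}\label{df:cantor}
A \emph{Cantor chain} in $K$ is a continuous, strictly increasing map $\gamma:\Omega\to K$. Its \emph{left} and \emph{right endpoints} are the points
\[\ell_w=\gamma(w000\cdots),\qquad r_w=\gamma(w111\cdots)\qquad(w\in V).\]
It is \emph{adapted} to a pair $(U,D)$ of subsets of $K$ if $\gamma(\Omega)\subset U\cup D$, every $r_w$ lies in $U$, and every $\ell_w$ lies in $D$.
\end{df}

The passage to order-convex hulls in Step 1 below also appears in the proof of \cite[Main Theorem 3]{DLPW}.

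\begin{pp}\label{pp:cantor}
Let $L$ be a complete lattice, let $F:K\to2^L$ be ascending with nonempty values, and let $g:L\to K$ be increasing. Let $U,D\subset K$ be such that $F(t)$ is sup-closed for $t\notin U$ and inf-closed for $t\notin D$. If $t\notin g(F(t))$ for every $t\in K$, then there is a Cantor chain adapted to $(U,D)$.
\end{pp}
\begin{proof}
The \emph{shadow} of a nonempty interval $W=[a,b]$ of $L$ is the interval $[g(a),g(b)]$ of $K$. Call $W$ a \emph{window} if $F(t)$ meets $W$ for every $t$ in its shadow. The whole of $L$ is a window. For windows, write $[a,b]<[a',b']$ if $g(b)<g(a')$.

\emph{Step 1. Every window $[a,b]$ contains two windows $[a,y]<[y',b]$.}

Let $K'$ be its shadow. For $t\in K'$ put $F'(t)=F(t)\cap[a,b]$ and
\[H(t)=\{s\in K':g(y)\le s\le g(y')\text{ for some }y,y'\in F'(t)\}.\]
Both correspondences have nonempty values, and $F'$ is ascending. Let $t\le t'$. Let $s\in H(t)$ be witnessed by $y,y'$, and let $s'\in H(t')$ be witnessed by $v,v'$. Then $s\wedge s'\in H(t)$ is witnessed by $y\wedge v,y'$, and $s\vee s'\in H(t')$ is witnessed by $v,y'\vee v'$. So $H$ is ascending.

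By Fact \ref{ft:Kuk} and Tarski's theorem, some $t\in K'$ lies in $H(t)$. Take $y,y'\in F'(t)$ with $g(y)\le t\le g(y')$. Both inequalities are strict, because $t\notin g(F(t))$. If $s\in[g(a),g(y)]$ and $v\in F'(s)$, then $s\le t$, so $v\wedge y\in F(s)\cap[a,y]$. Thus $[a,y]$ is a window. Dually, so is $[y',b]$.

\emph{Step 2. Every window contains a \emph{rising sequence}, that is, windows $W_1<W_2<\cdots$ whose shadows converge to a point of $U$. It also contains a \emph{falling sequence}, that is, windows $W_1>W_2>\cdots$ whose shadows converge to a point of $D$.}

By duality we only treat rising sequences. Given a window $[a_0,b]$, we define by transfinite recursion an increasing family $(a_\alpha)$ such that every $[a_\alpha,b]$ is a window. At a successor stage, Step 1 gives windows $W_\alpha=[a_\alpha,y_\alpha]<[a_{\alpha+1},b]$ inside $[a_\alpha,b]$. At a limit stage $\lambda$, put $u=\sup_{\alpha<\lambda}g(a_\alpha)$, and stop if $u\in U$.

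If $u\notin U$, put $a_\lambda=\sup_{\alpha<\lambda}a_\alpha$. We check that $[a_\lambda,b]$ is a window. The point $u$ lies in the shadow of each $[a_\alpha,b]$ with $\alpha<\lambda$, so we can choose $v_\alpha\in F(u)\cap[a_\alpha,b]$. As $F(u)$ is sup-closed, $v=\sup_\alpha v_\alpha$ lies in $F(u)\cap[a_\lambda,b]$. Let $t\in[g(a_\lambda),g(b)]$ and take $x\in F(t)\cap[a_0,b]$. Since $t\ge u$, one has $x\vee v\in F(t)\cap[a_\lambda,b]$, as required.

The real numbers $\sigma(g(a_\alpha))$ increase strictly, so the recursion stops at a countable limit ordinal $\lambda$. The shadow of $W_\alpha$ lies between $g(a_\alpha)$ and $u$. Hence the $W_\alpha$, taken along a sequence cofinal in $\lambda$, form a rising sequence with limit $u$.

\emph{Step 3. If $W^1\supset W^2\supset\cdots$ are windows whose shadows have a single common point $t$, then $t\in U\cup D$.}

Otherwise $F(t)$ is subcomplete. Choose $v_k\in F(t)\cap W^k$. Then $v=\sup_k\inf_{j\ge k}v_j$ lies in $F(t)$ and in every $W^k$. So $g(v)$ lies in every shadow and equals $t$, a contradiction.

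\emph{Step 4. Construction of the chain.}

To each word $w$ we attach a falling sequence $\cX_w$ with limit $\ell_w\in D$ and a rising sequence $\cY_w$ with limit $r_w\in U$, such that $X<Y$ for all terms $X$ of $\cX_w$ and $Y$ of $\cY_w$. The shadows of all these terms then lie in $[\ell_w,r_w]$. For the empty word, split $L$ by Step 1 and apply Step 2 to the two pieces.

Given $\cX_w$ and $\cY_w$, choose terms $X_w$ of $\cX_w$ and $Y_w$ of $\cY_w$ whose shadows lie within distance $2^{-|w|}$ of $\ell_w$ and of $r_w$ respectively. Let $\cX_{w0}$ be the part of $\cX_w$ after $X_w$, and let $\cY_{w0}$ be a rising sequence inside $X_w$. Let $\cY_{w1}$ be the part of $\cY_w$ after $Y_w$, and let $\cX_{w1}$ be a falling sequence inside $Y_w$. Then
\[\ell_w=\ell_{w0}<r_{w0}<\ell_{w1}<r_{w1}=r_w,\]
and the two new intervals have diameter at most $2^{-|w|}$. For $\beta\in\Omega$, let $\gamma(\beta)$ be the common point of the intervals $[\ell_w,r_w]$, where $w$ runs over the prefixes of $\beta$. Then $\gamma$ is a Cantor chain with endpoints $\ell_w\in D$ and $r_w\in U$.

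It remains to show that $\gamma(\beta)\in U\cup D$ when $\beta$ is not eventually constant. Every term of $\cX_{w01}$ or $\cY_{w01}$ is contained in a term of $\cY_{w0}$, hence in $X_w$. By induction, all the windows attached to words extending $w01$ lie in $X_w$. Choose prefixes $w_k01$ of $\beta$ such that $w_{k+1}$ extends $w_k01$. The windows $X_{w_k}$ are nested, and their shadows shrink to $\gamma(\beta)$. Step 3 finishes the proof.
\end{proof}

\section{A quasisupermodular payoff function}\label{sec:payoff}

Section \ref{sec:payoff} builds a payoff function from a Cantor chain $\gamma$ in a compact sublattice $K$ of $\R^n$. Put $\Gamma=\gamma(\Omega)$, and fix disjoint subsets $\Gamma^+,\Gamma^-$ of $\Gamma$ and a number $\varepsilon>0$.

The strategies are the subsets $y$ of $V$, ordered by inclusion. With the product topology, $2^V$ is isomorphic to $\{0,1\}^{\N}$. One may picture $y$ as a signpost at each node of the binary tree, pointing right at $w$ if $w\in y$ and left otherwise. The player wants the signposts off the branch of $t$ to point towards $t$. On that branch, she only cares where they point eventually.

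For $w\in V$, let $J_w$ be the real interval $[\sigma(\ell_w),\sigma(r_w)]$, and put $\mu_w=4^{-|w|}$. Then $\sum_w\mu_w<\infty$. Call two words \emph{incompatible} if neither is a prefix of the other. This happens exactly when their intervals are disjoint. Write $v\prec w$ if $J_v$ lies strictly to the left of $J_w$. Let $d_w(t)$ be $\sigma(t)$ minus the point of $J_w$ nearest to $\sigma(t)$. The function $d_w$ is continuous and increasing on $K$, and it vanishes exactly when $\sigma(t)\in J_w$. Define
\[h(y,t)=-\sum_{w\in y}\mu_w\max\{-d_w(t),0\}-\sum_{w\notin y}\mu_w\max\{d_w(t),0\}-\sum_{\substack{v\prec w\\ v\notin y,\ w\in y}}\mu_v\mu_w .\]
The series converge uniformly, so $h$ is continuous on $2^V\times K$.

The first two sums contribute $\sum_{w\in y}\mu_wd_w(t)$ plus a term independent of $y$. A term of the third sum contributes $\mu_v\mu_w(\one_{v\in y}\one_{w\in y}-\one_{w\in y})$. Hence, for $y,y'\in2^V$ with $Z=y\setminus y'$ and $Z'=y'\setminus y$, one has
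\begin{multline}\label{eq:identity}
\bigl[h(y\vee y',t')-h(y',t')\bigr]-\bigl[h(y,t)-h(y\wedge y',t)\bigr]\\
=\sum_{w\in Z}\mu_w\bigl(d_w(t')-d_w(t)\bigr)+\sum_{\substack{v\in Z,\ w\in Z'\\ v,w\text{ incompatible}}}\mu_v\mu_w .
\end{multline}
For $t\le t'$, every term on the right is nonnegative. In particular, $h$ is supermodular in $y$ and has increasing differences.

Put $P(t)=\{w:d_w(t)=0\}$ and
\[B(t)=\{y:\ w\in y\text{ whenever }d_w(t)>0,\ \ w\notin y\text{ whenever }d_w(t)<0\}.\]
Thus $B(t)$ is an interval of $2^V$, whose free coordinates are those in $P(t)$. If $t=\gamma(\beta)$, then $P(t)$ is the set of prefixes of $\beta$. The first two sums in $h$ vanish exactly on $B(t)$. The third also vanishes there, because $v\prec w$ implies $d_v(t)>0$ or $d_w(t)<0$. So $\max h(\cdot,t)=0$ and $\argmax h(\cdot,t)=B(t)$.

We now break the ties in $B(t)$. Set
\[G(t)=\begin{cases}\{y\in B(t):P(t)\setminus y\text{ is finite}\}&t\in\Gamma^+,\\ \{y\in B(t):P(t)\cap y\text{ is finite}\}&t\in\Gamma^-,\\ B(t)&\text{otherwise},\end{cases}\]
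and
\begin{equation}\label{eq:f}
f(y,t)=\begin{cases}h(y,t)+\varepsilon&t\in\Gamma^+\cup\Gamma^-\text{ and }y\in G(t),\\ h(y,t)&\text{otherwise}.\end{cases}
\end{equation}
Then $\argmax f(\cdot,t)=G(t)\ne\emptyset$. Lemma \ref{lm:qsm} is the reason for the third sum in $h$.

\begin{lm}\label{lm:qsm}
Every $f(\cdot,t)$ is quasisupermodular, and $f$ has the single crossing property.
\end{lm}
\begin{proof}
For $t\le t'$ and $y,y'\in2^V$, put
\[\Delta=f(y,t)-f(y\wedge y',t),\qquad\Delta'=f(y\vee y',t')-f(y',t').\]
We show that $\Delta\ge0$ implies $\Delta'\ge0$, and that $\Delta>0$ implies $\Delta'>0$. The cases $t=t'$ and $y'\le y$ are the two assertions of the lemma.

Let $\delta,\delta'$ be the same differences for $h$. By \eqref{eq:identity}, $\delta'\ge\delta$. The bonus $\varepsilon$ goes only to maximizers of $h$. So $\Delta$ has the sign of $\delta$ when $\delta\ne0$, and $\Delta'$ has the sign of $\delta'$ when $\delta'\ne0$. Assume $\Delta\ge0$. Then $\delta\ge0$, and we are done if $\delta'>0$. So assume $\delta=\delta'=0$. Both sums in \eqref{eq:identity} then vanish. Two cases need attention.
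\begin{enumerate}
\item[(a)] $\Delta>0$. Then $y\in G(t)$ and $y\wedge y'\in B(t)\setminus G(t)$. Hence $t\in\Gamma^+$, and $Z$ is an infinite subset of $P(t)$.
\item[(b)] $\Delta'<0$. Then $y'\in G(t')$ and $y\vee y'\in B(t')\setminus G(t')$. Hence $t'\in\Gamma^-$, and $Z$ is an infinite subset of $P(t')$.
\end{enumerate}
In either case, $Z$ is an infinite set of prefixes of some $\beta\in\Omega$, and $\gamma(\beta)$ is $t$ or $t'$. As the first sum in \eqref{eq:identity} vanishes, $d_w(t)=d_w(t')=0$ for all $w\in Z$. The intervals $J_w$ with $w\in Z$ have only one common point, so $\sigma(t)=\sigma(t')$. Since $t\le t'$, this forces $t=t'=\gamma(\beta)$.

As the second sum vanishes, each word of $Z'$ is compatible with arbitrarily long prefixes of $\beta$. So $Z'\subset P(t)$. The four sets $y$, $y'$, $y\wedge y'$, $y\vee y'$ therefore agree outside $P(t)$, and all of them lie in $B(t)$.

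In case (a), $y\vee y'\in G(t)$ because it contains $y$, while $y'\notin G(t)$ because it misses $Z$. So $\Delta'>0$. In case (b), $y\wedge y'\in G(t)$ because it is contained in $y'$, while $y\notin G(t)$ because it contains $Z$. So $\Delta<0$, contrary to our assumption. Thus (b) does not occur.
\end{proof}

\begin{lm}\label{lm:sc}
The function $f(\cdot,t)$ fails to be upward upper semicontinuous exactly when $t\in\Gamma^-$. It fails to be downward upper semicontinuous exactly when $t\in\Gamma^+$. For all other $t$ it is continuous.
\end{lm}
\begin{proof}
A chain in $2^V$, viewed as an increasing (resp.\ decreasing) net, converges to its union (resp.\ intersection). This settles the case $t\notin\Gamma^+\cup\Gamma^-$, where $f(\cdot,t)=h(\cdot,t)$.

Let $t\in\Gamma^+$, and suppose that $f(\cdot,t)\ge c$ on a nonempty chain with union $m$. The set $G(t)$ is sup-closed. So if it contains a cofinal part of the chain, then $m$ is a maximizer. Otherwise $f(\cdot,t)=h(\cdot,t)$ on a final part of the chain, and $f(m,t)\ge h(m,t)\ge c$ by continuity. Hence $f(\cdot,t)$ is upward upper semicontinuous. On the other hand, deleting the words of $P(t)$ from $\max B(t)$ one at a time gives a chain of maximizers whose intersection is not a maximizer. The case $t\in\Gamma^-$ is dual.
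\end{proof}

The opponent follows the signposts from the root. For $y\in2^V$, define $b(y)\in\Omega$ recursively: its digit number $k+1$ is $1$ if and only if its prefix of length $k$ belongs to $y$. The map $b$ is continuous. It is also increasing. Indeed, if $y\subset y'$ and the words $b(y),b(y')$ first differ just after the prefix $w$, then $w\in y'\setminus y$, so $b(y)<b(y')$.

\begin{lm}\label{lm:nofix}
Suppose that $\Gamma=\Gamma^+\cup\Gamma^-$, and that $\ell_w\in\Gamma^+$ and $r_w\in\Gamma^-$ for all $w\in V$. Then there is no pair $(y,t)$ with $y\in G(t)$ and $t=\gamma(b(y))$.
\end{lm}
\begin{proof}
For such a pair, $P(t)$ is the set of prefixes of $b(y)$. If $t\in\Gamma^+$, then all but finitely many of them lie in $y$. So $b(y)$ is eventually $1$, and $t$ is a right endpoint, whence $t\in\Gamma^-$. If $t\in\Gamma^-$, then only finitely many of them lie in $y$. So $b(y)$ is eventually $0$, and $t$ is a left endpoint, whence $t\in\Gamma^+$. Both cases are absurd.
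\end{proof}

\section{Nash equilibria and failures of semicontinuity}\label{sec:game}

In Section \ref{sec:game}, the preceding results are applied to games.

\begin{df}\label{df:game}
A \emph{quasisupermodular game} consists of a nonempty set $N$ of players and, for each $i\in N$, a lattice $S_i$, a chain $C_i$ and a payoff $f_i:S_i\times S_{-i}\to C_i$ that has the single crossing property and is quasisupermodular in its first variable. The \emph{best responses} to $t\in S_{-i}$ form the set $R_i(t)=\argmax f_i(\cdot,t)$. A (pure) \emph{Nash equilibrium} is a profile $x$ with $x_i\in R_i(x_{-i})$ for all $i$.
\end{df}

\emph{From now on, a ``game'' is a quasisupermodular game in which every $S_i$ is complete and every $R_i(t)$ is nonempty.} The games in \cite[Theorems 6.8, 6.11, 6.13]{Yu} are of this kind. A game is \emph{supermodular} if its payoffs are real-valued, are supermodular in the player's own strategy, and have increasing differences. Put
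\begin{align*}
U_i&=\{t\in S_{-i}:f_i(\cdot,t)\text{ is not upward upper semicontinuous}\},\\
D_i&=\{t\in S_{-i}:f_i(\cdot,t)\text{ is not downward upper semicontinuous}\}.
\end{align*}
By Fact \ref{ft:MS} and Lemma \ref{lm:closed}, $R_i$ is ascending, and $R_i(t)$ is sup-closed for $t\notin U_i$ and inf-closed for $t\notin D_i$. In this notation, \cite[Theorem 6.11]{Yu} assumes that all the $U_i$ are empty, or that all the $D_i$ are empty.

\begin{lm}\label{lm:game}
In the setting of Lemma \ref{lm:nofix}, let $S_1=2^V$ and $S_2=K$. Give player $1$ the payoff $f_1=f$ of \eqref{eq:f}, and give player $2$ the payoff $f_2(t,y)=-\|t-\gamma(b(y))\|^2$, with the Euclidean norm. This is a game without Nash equilibrium, in which $U_1=\Gamma^-$, $D_1=\Gamma^+$ and $U_2=D_2=\emptyset$.
\end{lm}
\begin{proof}
The function $f_2$ is continuous. It is a sum of functions of single coordinates of $t$, hence supermodular in $t$. It has increasing differences because $\gamma\circ b$ is increasing. Moreover, $R_2(y)=\{\gamma(b(y))\}$ and $R_1(t)=G(t)$. Now apply Lemmas \ref{lm:qsm}, \ref{lm:sc} and \ref{lm:nofix}.
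\end{proof}

A real function $f$ on a topological space is \emph{transfer weakly upper continuous} \cite{TZ} if, whenever $f(y)<f(x)$, there is a point $x'$ with $f\le f(x')$ on a neighborhood of $y$. Every function that attains its maximum has this property. Theorem \ref{thm:example} shows that the direction in \cite[Theorem 6.11]{Yu} cannot be allowed to depend on the opponents' profile. It also shows that transfer weak upper continuity cannot replace transfer upper continuity in \cite[Theorem 6.13]{Yu}, even for mere existence.

\begin{thm}\label{thm:example}
There is a two-player game with $S_1=\{0,1\}^{\N}$, $S_2=[0,1]$ and bounded Borel real payoffs that has no Nash equilibrium and satisfies the following conditions.
\begin{enumerate}
\item Each payoff is transfer weakly upper continuous in the player's own strategy, for the usual compact topologies.
\item The payoff $f_2$ is continuous, and $f_1(\cdot,t)$ is continuous for $t$ outside the middle-thirds Cantor set.
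\item The function $f_1(\cdot,t)$ is upward upper semicontinuous for all but countably many $t$, and downward upper semicontinuous for the remaining $t$.
\end{enumerate}
For every $\varepsilon>0$, the payoffs can be chosen uniformly within $\varepsilon$ of those of a supermodular game with jointly continuous payoffs.
\end{thm}
\begin{proof}
Apply Lemma \ref{lm:game} to $K=[0,1]$ and $\gamma(\beta)=\sum_{k\ge1}2\beta_k3^{-k}$, with $\Gamma^-=\{r_w:w\in V\}$ and $\Gamma^+=\Gamma\setminus\Gamma^-$. Part 1 holds because best responses exist. Parts 2 and 3 follow from Lemma \ref{lm:sc}. The set on which the bonus is paid is obtained by countably many Boolean operations from the Borel conditions $w\in y$, $d_w(t)>0$, $d_w(t)<0$ and $t\in\Gamma^\pm$. So $f_1$ is Borel. For the last assertion, compare with the game whose payoffs are $h$ and $f_2$.
\end{proof}

By Fact \ref{ft:Kuk} and Tarski's theorem, $S_1$ could not be a sublattice of a Euclidean space here. In this example, $|U_1|=\aleph_0$ and $|D_1|=\fc$. Theorem \ref{thm:lower} shows that neither number can be lowered, whatever the lattices and the set of players. The continuum hypothesis is not assumed.

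\begin{thm}\label{thm:lower}
Suppose that a game has no Nash equilibrium. Let $N_0$ be the set of players $i$ for whom both $U_i$ and $D_i$ are infinite. Then
\[\sum_{i\in N_0}|U_i\cup D_i|\ge\fc.\]
If $N$ is countable, then $|U_i\cup D_i|\ge\fc$ for some $i\in N_0$.
\end{thm}
\begin{proof}
For $i\notin N_0$, Lemma \ref{lm:finite} gives an increasing selection $s_i$ of $R_i$, and we put $F_i(t)=\{s_i(t)\}$. For $i\in N_0$, put $F_i=R_i$. Every fixed point of $\prod_iF_i$ would be an equilibrium. The value $F_i(t)$ is subcomplete unless $i\in N_0$ and $t\in U_i\cup D_i$. So Proposition \ref{pp:continuum} gives the inequality. The last assertion holds because $\fc$ has uncountable cofinality.
\end{proof}

\begin{cor}\label{cor:card}
For cardinals $\kappa$ and $\lambda$, the following are equivalent.
\begin{enumerate}
\item Every game with $\sum_i|U_i|\le\kappa$ and $\sum_i|D_i|\le\lambda$ has a Nash equilibrium.
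\item One of $\kappa,\lambda$ is finite, or both are less than $\fc$.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem \ref{thm:lower} shows that 2 implies 1. If 2 fails, use the game of Theorem \ref{thm:example}, or the same game with the orders of both strategy sets reversed.
\end{proof}

\begin{rk}
Only existence survives in Corollary \ref{cor:card}. A single player maximizing the indicator function of $(0,1)$ on $[0,1]$ has $|U_1|=|D_1|=1$, and there is neither a largest nor a least equilibrium.
\end{rk}

The sets $U_i$ and $D_i$ are disjoint in Theorem \ref{thm:example}. Theorem \ref{thm:id} shows that this cannot happen in a supermodular game without equilibrium.

\begin{thm}\label{thm:id}
Consider a game whose payoffs are real-valued and have increasing differences. If $\sum_i|U_i\cap D_i|<\fc$, then it has a Nash equilibrium. In particular, this holds if every $f_i(\cdot,t)$ is upward or downward upper semicontinuous, with the direction depending on $i$ and $t$.
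\end{thm}
\begin{proof}
By Lemma \ref{lm:propagate}, $U_i$ is a lower set and $D_i$ is an upper set of $S_{-i}$. Put
\[F_i(t)=\begin{cases}\{\min R_i(t)\}&t\notin D_i,\\ R_i(t)&t\in U_i\cap D_i,\\ \{\max R_i(t)\}&t\in D_i\setminus U_i.\end{cases}\]
We check that $F_i$ is ascending. Let $t\le t'$, $y\in F_i(t)$ and $y'\in F_i(t')$. If $t\notin D_i$, then $y\wedge y'\in R_i(t)$ gives $y\le y'$. If $t'\in D_i\setminus U_i$, then $y\vee y'\in R_i(t')$ gives $y\le y'$. In the remaining case, $t\in D_i$, so $t'\in U_i\cap D_i$, and so $t\in U_i\cap D_i$. Then $F_i=R_i$ at both points.

The values of $F_i$ outside $U_i\cap D_i$ are singletons. By Proposition \ref{pp:continuum}, $\prod_iF_i$ has a fixed point, and this is an equilibrium.
\end{proof}

\begin{eg}\label{eg:ultra}
The bound $\fc$ in Theorem \ref{thm:id} is attained by a supermodular game. Let $S_1=[0,1]^{\N}$ and $S_2=[0,1]$. Enumerate $\N\times(\Q\cap[0,1])$ as $(n_k,q_k)_{k\ge1}$, and put $g(y)=\sum_k2\cdot3^{-k}\one_{y_{n_k}>q_k}$. The map $g:S_1\to S_2$ is increasing and injective.

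Fix a free ultrafilter on $\N$. Let $[y]$ be the class of $y$ in the ultrapower of $[0,1]$, which is a chain. Let $\theta(y)$ be the limit of $y$ along the ultrafilter, which depends only on $[y]$. For each $t\in[0,1]$, at least two classes have limit $t$, and $g^{-1}(t)$ has at most one element. So we can choose a class $\tau(t)$ with limit $t$ that is disjoint from $g^{-1}(t)$. Put
\[f_1(y,t)=\one_{[y]\in\tau([0,1])}-(\theta(y)-t)^2,\qquad f_2(t,y)=-(t-g(y))^2.\]
Since $\{[y\wedge y'],[y\vee y']\}=\{[y],[y']\}$, the function $f_1(\cdot,t)$ is supermodular. Both payoffs have increasing differences, because $\theta$ and $g$ are increasing. One has $R_1(t)=\tau(t)$ and $R_2(y)=\{g(y)\}$, so there is no equilibrium. Finally, $U_2=D_2=\emptyset$ and $|U_1\cap D_1|\le|S_2|=\fc$.
\end{eg}

Theorem \ref{thm:exact} replaces counting by an exact description of the sets on which semicontinuity can be given up. It places no semicontinuity condition on the second player and no dimension condition on the first.

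\begin{thm}\label{thm:exact}
Let $K$ be a compact sublattice of $\R^n$, and let $U,D$ be subsets of $K$. The following are equivalent.
\begin{enumerate}
\item Every two-player game with $S_2=K$, $U_1\subset U$ and $D_1\subset D$ has a Nash equilibrium.
\item No Cantor chain in $K$ is adapted to $(U,D)$.
\end{enumerate}
If they fail, then there is a counterexample with $S_1=\{0,1\}^{\N}$, bounded real payoffs, $f_2$ continuous and $U_1\cap D_1=\emptyset$.
\end{thm}
\begin{proof}
Suppose that a game as in 1 has no equilibrium. By Fact \ref{ft:Kuk}, $R_2$ has an increasing selection $g:S_1\to K$. Then $t\notin g(R_1(t))$ for every $t$. Proposition \ref{pp:cantor}, applied to $F=R_1$, gives an adapted Cantor chain.

Conversely, let $\gamma$ be an adapted Cantor chain with image $\Gamma$. Put $\Gamma^+=(\Gamma\cap D)\setminus\{r_w:w\in V\}$ and $\Gamma^-=\Gamma\setminus\Gamma^+$. Then $\Gamma^+\subset D$ contains the left endpoints, and $\Gamma^-\subset U$ contains the right endpoints. Lemma \ref{lm:game} gives the counterexample.
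\end{proof}

\begin{cor}\label{cor:exact}
A two-player game in which $S_2$ is a compact sublattice of $\R^n$ has a Nash equilibrium under each of the following conditions.
\begin{enumerate}
\item The set $U_1\cup D_1$ contains no nonempty perfect set.
\item In one of the sets $U_1,D_1$, every nonempty subset has an isolated point.
\item Some set that is both $F_\sigma$ and $G_\delta$ contains $U_1$ and is disjoint from $D_1$.
\end{enumerate}
\end{cor}
\begin{proof}
The image $\Gamma$ of a Cantor chain is perfect, and both kinds of endpoints are dense in it. So 1 and 2 each exclude a chain adapted to $(U_1,D_1)$. Under 3, such a chain would split $\Gamma$ into two dense $G_\delta$ subsets, contrary to Baire's theorem.
\end{proof}

Example \ref{eg:noselection} shows that Theorem \ref{thm:exact} cannot be proved by choosing an increasing selection of each best response and applying Tarski's theorem.

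\begin{eg}\label{eg:noselection}
Let $\Gamma\subset[0,1]$ be the middle-thirds Cantor set. Let $M$ be a Bernstein subset of $\Gamma$, so that neither $M$ nor $\Gamma\setminus M$ contains a nonempty perfect set (see \cite[Example 8.24]{Kechris}). Put $\Gamma^-=\{r_w:w\in V\}$ and $\Gamma^+=M\setminus\Gamma^-$, and give player $1$ the payoff \eqref{eq:f}. Every nonempty perfect set has a nonempty perfect subset that avoids the countable set $\Gamma^-$. So $\Gamma^+\cup\Gamma^-$ contains no nonempty perfect set. By Lemma \ref{lm:sc} and Corollary \ref{cor:exact}, every two-player game with this first player and $S_2=[0,1]$ has an equilibrium.

Nevertheless, $R_1=G$ has no increasing selection $s$. Indeed, $\Gamma^+$ is not meager in $\Gamma$, since a comeager set contains a nonempty perfect set. Write $\Gamma^+=\bigcup_kT_k$, where $T_k$ consists of the $t\in\Gamma^+$ such that $s(t)$ contains every word of $P(t)$ of length at least $k$. Some $T_k$ is dense in $\Gamma\cap J_v$ for a word $v$ with $|v|\ge k$. As $r_v\in\Gamma^-$, some word $w=v1\cdots1$ is missing from $s(r_v)$. Take $t\in T_k\cap J_w$. Then $t\le r_v$ and $w\in s(t)\setminus s(r_v)$, so $s$ is not increasing.
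\end{eg}

\begin{rk}
The proof of Theorem \ref{thm:exact} uses that $K$ is finite-dimensional. For infinite-dimensional $S_2$, or for more than two players, we prove the bounds of Theorems \ref{thm:lower} and \ref{thm:id} but no exact description of the sets $U_i$ and $D_i$.
\end{rk}

\begin{thebibliography}{DLPW11}

\bibitem[DLPW11]{DLPW} D. Duffus, C. Laflamme, M. Pouzet and R. Woodrow. Convex sublattices of a lattice and a fixed point property. arXiv:1108.5210, 2011.

\bibitem[Kec95]{Kechris} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Kuk09]{Kuk09} N. S. Kukushkin. On the existence of monotone selections. MPRA Paper 15845, 2009.

\bibitem[Kuk13]{Kuk13} N. S. Kukushkin. Increasing selections from increasing multifunctions. \emph{Order}, 30:541--555, 2013.

\bibitem[MR90]{MR} P. Milgrom and J. Roberts. Rationalizability, learning, and equilibrium in games with strategic complementarities. \emph{Econometrica}, 58:1255--1277, 1990.

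\bibitem[MS94]{MS} P. Milgrom and C. Shannon. Monotone comparative statics. \emph{Econometrica}, 62:157--180, 1994.

\bibitem[PY17]{PY} P. Prokopovych and N. C. Yannelis. On strategic complementarities in discontinuous games with totally ordered strategies. \emph{Journal of Mathematical Economics}, 70:147--153, 2017.

\bibitem[Tar55]{Tarski} A. Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific Journal of Mathematics}, 5:285--309, 1955.

\bibitem[Top98]{Topkis} D. M. Topkis. \emph{Supermodularity and Complementarity}. Princeton University Press, 1998.

\bibitem[TZ95]{TZ} G. Tian and J. Zhou. Transfer continuities, generalizations of the Weierstrass and maximum theorems: a full characterization. \emph{Journal of Mathematical Economics}, 24:281--303, 1995.

\bibitem[Yu24a]{Yu} L. Yu. Nash equilibria of quasisupermodular games. arXiv:2406.13783, 2024.

\bibitem[Yu24b]{YuZhou} L. Yu. Generalization of Zhou fixed point theorem. arXiv:2407.17884, 2024.

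\bibitem[Yu24c]{YuFix} L. Yu. Order-theoretical fixed point theorems for correspondences and application in game theory. arXiv:2407.18582, 2024.

\bibitem[Zho94]{Zhou} L. Zhou. The set of Nash equilibria of a supermodular game is a complete lattice. \emph{Games and Economic Behavior}, 7:295--300, 1994.

\end{thebibliography}
\end{document}
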